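\documentclass[a4paper,USenglish]{lipics-v2021}
\nolinenumbers
\newtheorem{question}{Question}
\newcommand{\dft}[1]{\emph{\textbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Distributed Triangle and Simplex Enumeration in Hypergraphs: An Elementary Proof}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Distributed algorithms}
\keywords{Hypergraphs, Triangle Enumeration, Simplex Enumeration, CONGEST Model, Random Walks}

\begin{document}
\maketitle

\begin{abstract}
Adamson, Rosenbaum, and Spirakis recently studied subgraph enumeration in $n$-vertex hypergraphs of constant rank $r$. They showed that in the CLIQUE model triangles take $\Theta(n^{r-5/3}/\log n)$ rounds, and simplices of $r$-uniform hypergraphs take $\Theta(n^{r-2+1/(r+1)}/\log n)$ rounds. For randomized algorithms, the triangle bound also holds in the PRIMAL CONGEST model up to polylogarithmic factors. We give an elementary proof of their main theorem whose only outside tools are the Chebyshev and Chernoff inequalities. We (1)~treat triangles and simplices as cases of one pattern, (2)~prove the lower bounds by a union bound and a short induction, in place of information theory, a trace inequality, and the Kruskal--Katona theorem, and (3)~replace expander decomposition and expander routing by sampling edges along short random walks. For graphs, (3) enumerates triangles in $\widetilde O(n^{1/3})$ expected CONGEST rounds without using expanders.
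\end{abstract}

\section{Introduction}

A distributed graph algorithm is run by the vertices of a network, which exchange messages in synchronous rounds. Two standard models limit each message to $O(\log n)$ bits. In CONGEST~\cite{Peleg} messages travel only along edges, and in CLIQUE~\cite{Lotker} they travel between any two vertices. Triangle enumeration is a basic test of this limit. One round of unbounded messages solves it, but in both models it takes about $n^{1/3}$ rounds~\cite{CPSZ,DLP,IL,PRS}.

Many networks join their members in groups rather than in pairs, and are better described by hypergraphs. Adamson, Rosenbaum, and Spirakis~\cite{ARS} defined several versions of CONGEST for such networks. In PRIMAL CONGEST (PC), two vertices that share a hyperedge may exchange one message per round. In EDGE CLIQUE (EC), they may exchange one message for each hyperedge they share. The main theorem of~\cite{ARS} bounds the cost of enumerating triangles and simplices in these models. Its proof draws on several substantial results, and our purpose is to show that it can do without them.

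\subsection{Our Contributions}

We give a self-contained proof of the following theorem. Definitions are in Section~\ref{sec:prelim}.

\begin{theorem}[{\cite[Theorem 1]{ARS}}]\label{thm:main}
Fix $r\ge2$, and consider $n$-vertex hypergraphs of rank at most $r$.
\begin{enumerate}
\item Triangles can be enumerated deterministically in $O(n^{r-5/3}/\log n)$ rounds of CLIQUE.
\item Triangle enumeration needs $\Omega(n^{r-5/3}/\log n)$ rounds of CLIQUE or PC, and $\Omega(n^{1/3}/\log n)$ rounds of EC.
\item Triangles can be enumerated in $\widetilde O(n^{r-5/3})$ expected rounds of PC or EC.
\item Simplex enumeration in $r$-uniform hypergraphs has complexity $\Theta(n^{r-2+1/(r+1)}/\log n)$ in CLIQUE.
\end{enumerate}
The algorithms never err and output each object exactly once. The lower bounds hold for randomized algorithms with any positive constant success probability.
\end{theorem}

The informal statement in~\cite{ARS} omits the factor $1/\log n$ from item~4. We follow the formal statements, Theorems~9 and~13 of that paper. We do not revisit its results on sparse hypergraphs. The two proofs compare as follows.

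\begin{center}
\begin{tabular}{p{0.2\linewidth}p{0.38\linewidth}p{0.3\linewidth}}
\hline
Part & Tools used in~\cite{ARS} & Tools used here\\
\hline
CLIQUE algorithms & Lenzen's routing theorem & greedy numbering\\
Lower bounds & Rivin's trace inequality, Kruskal--Katona, the mutual information lemma of Izumi and Le Gall & one induction and one union bound\\
PC and EC algorithm & distributed expander decomposition, expander routing, and the algorithm of Chang et al.\ built on them & random walks, pigeonhole, Chernoff bounds\\
\hline
\end{tabular}
\end{center}

The largest saving is in the last row. For $r=2$, item~3 is the triangle enumeration theorem of Chang, Pettie, Saranurak, and Zhang~\cite{CPSZ}, and Section~\ref{sec:pc} proves it from scratch. To our knowledge, all earlier CONGEST algorithms with this running time compute an expander decomposition.

\subsection{Related Work}

Dolev, Lenzen, and Peled~\cite{DLP} enumerate triangles in CLIQUE by coloring the vertices and giving each triple of colors to one vertex. Both of our algorithms use this division of work. Our CLIQUE algorithm is essentially theirs, as generalized in~\cite{ARS}. They also observed that a communication pattern known in advance can be routed in two hops, which is why we can omit Lenzen's theorem~\cite{Lenzen}.

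The lower bound for graphs is due to Pandurangan, Robinson, and Scquizzato~\cite{PRS} and to Izumi and Le Gall~\cite{IL}. The hypergraph version in~\cite{ARS} combines the latter proof with an inequality of Rivin~\cite{Rivin} and the Kruskal--Katona theorem. We keep the hard distribution and the plan of these proofs, but count transcripts instead of measuring their entropy. Our counting lemma is a form of the Loomis--Whitney inequality~\cite{LW}, proved by the usual slicing induction. Irony, Toledo, and Tiskin~\cite{ITT} used that inequality for communication lower bounds on matrix multiplication.

The CONGEST algorithm of Chang et al.~\cite{CPSZ} splits the graph into expanders and routes inside them by the methods of~\cite{GKS,GL}. Deterministic algorithms such as~\cite{CLV} follow the same outline; see~\cite{DW} for a recent account. From~\cite{CPSZ} we take random colors, separate treatment of low degrees, and phases that each remove some of the edges. From~\cite{GKS} we take the fact that walks launched in proportion to degree load all edges evenly. The gossip algorithm of Censor-Hillel, Haeupler, Kelner, and Maymounkov~\cite{CHKM} also runs a random process and retires the edges on which it succeeded, though its analysis uses an expander decomposition. Our Lemma~\ref{lem:overlap} is a pigeonhole version of the entropy argument for random walks~\cite{BDKY,KV}. What we believe to be new is the sampling procedure of Section~\ref{sec:pc} and its combination with that lemma.

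\subsection{Technical Overview}

\subsubsection{The CLIQUE Model}

A triangle has three corners and a simplex has $r+1$. In both, every set of all but one of the corners lies in an edge. We call such a pattern with $k$ corners a $k$-frame, and show that enumerating $k$-frames takes $\Theta(n^{r-2+1/k}/\log n)$ rounds. For the lower bound, a vertex that sees $b$ bits is unlikely to name more than $2b$ edges of a random hypergraph without a mistake, and few edges support few frames.

\subsubsection{The PC and EC Models}

It suffices to enumerate triangles in a graph whose edges carry labels. Color the vertices with $p\approx n^{1/3}$ colors, and suppose first that the graph is a $d$-regular expander with $d\gg p$. A vertex in charge of a triple of colors needs about $nd/p^2\approx pd$ edges. It can sample one by walking to a nearly uniform vertex, stepping to a neighbor of a wanted color, and picking a wanted edge there. After $\widetilde O(pd)$ samples it has seen them all, and each edge of the network has carried $\widetilde O(p)$ messages.

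In a general graph a walk may stay in a small region. Each vertex of that region must then handle more triples, but needs fewer samples for each. We cover all region sizes at once by letting each vertex handle many triples and spend about a $1/j$ share of its samples on the $j$th. An edge can be finished if walks from its two ends have overlapping distributions. In every graph, an $\Omega(1/\log n)$ fraction of the edges have this property or have an end of low degree. We finish these edges, delete them, and repeat.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hypergraph Definitions}

A \dft{hypergraph} $H=(V,E)$ is a set $E$ of subsets of $V$, called edges, and we write $n=|V|$. Its \dft{rank} is the largest size of an edge, and it is \dft{$r$-uniform} if all edges have size $r$. The \dft{primal graph} joins two vertices when some edge contains both. Let $\Delta_2$ be the largest number of edges that contain a given pair of vertices. In rank at most $r$ we have $\Delta_2\le n^{r-2}$.

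\begin{definition}
Let $3\le k\le r+1$. A \dft{$k$-frame} is a set $S$ of $k$ vertices, its \dft{corners}, together with distinct edges $e_v\supseteq S\setminus\{v\}$, one for each $v\in S$. It is \dft{induced} if $v\notin e_v$ for all $v\in S$.
\end{definition}

The \dft{triangles} of~\cite{ARS} are the simple cycles of length three, which are exactly the $3$-frames. The induced triangles are the induced $3$-frames. A \dft{simplex} of an $r$-uniform hypergraph is a set of $r+1$ vertices all of whose $r$-subsets are edges, so simplices are exactly the $(r+1)$-frames. To \dft{enumerate} a class of frames, the vertices must output lists in which every member of the class appears once and nothing else appears. All our results hold both for all frames and for induced frames.

\subsection{Computational Models}

Vertices have distinct $O(\log n)$-bit IDs, by which we order them. Each vertex initially knows $n$, $r$, and the IDs in each of its edges. Local computation is free, and a message has at most $B=\Theta(\log n)$ bits. In one round, a vertex may send
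\begin{description}
\item[CLIQUE] one message to each other vertex;
\item[PC] one message to each neighbor in the primal graph;
\item[EC] for each edge $e$ containing it, one message to each other vertex of $e$.
\end{description}
Thus PC is CONGEST on the primal graph, and a PC algorithm runs equally fast in CLIQUE and in EC.

\subsection{Chernoff Bounds}

Let $X$ be a sum of independent random variables with values in $[0,\beta]$, and let $\mu\ge\E X$. We use the standard bounds~\cite{DP}
\[
\Pr[X\ge2\mu]\le e^{-\mu/(3\beta)}\qquad\text{and}\qquad\Pr[X\le\tfrac12\E X]\le e^{-\E X/(8\beta)}.
\]

\section{Simplex and Triangle Enumeration in the CLIQUE Model}

In this section $3\le k\le r+1$ are constants. Taking $k=3$ and $k=r+1$ in Theorems~\ref{thm:ub} and~\ref{thm:lb} gives items~1, 2, and~4 of Theorem~\ref{thm:main}.

\subsection{Simplex and Triangle Enumeration Algorithm}

\begin{theorem}\label{thm:ub}
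In hypergraphs of rank at most $r$, the $k$-frames can be enumerated deterministically in $O(n^{r-2+1/k}/\log n)$ rounds of CLIQUE.
\end{theorem}

\begin{proof}
After one round of announcing IDs, we may assume $V=[n]$. Let $p=\lfloor n^{1/k}\rfloor$. Split $V$ into $p$ color classes of size at most $\lceil n/p\rceil$, and give each of the $p^k\le n$ tuples of $k$ colors to a different vertex. A frame is output by the owner of the tuple formed by the colors of its corners, taken in increasing order of ID.

Say that the owner of a tuple \emph{needs} a set $e$ of size at most $r$ if $e$ contains $k-1$ vertices whose colors, in some order, form the tuple with one entry deleted. The owner can list its frames once it knows which of these sets are edges. The smallest vertex of each needed set sends it this one bit.

An owner needs $O((n/p)^{k-1}n^{r-k+1})=O(pn^{r-1})$ sets. Each set is needed by $O(p)$ owners, and each vertex lies in $O(n^{r-1})$ sets. So every vertex sends and receives at most $M=O(pn^{r-1})$ bits, in a pattern that does not depend on $H$.

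Greedily give each bit a number in $[2M]$, so that bits with the same sender or the same receiver get different numbers. Relay a bit numbered $i$ through the vertex congruent to $i$ modulo $n$. In each of the two hops, a link carries at most $\lceil2M/n\rceil$ bits. Everyone knows their order, so no headers are needed, and the transfer takes $O(pn^{r-2}/\log n)$ rounds.
\end{proof}

\subsection{Simplex and Triangle Enumeration Lower Bound}

Let $H(n,r,1/2)$ be the random hypergraph on $[n]$ that contains each $r$-set independently with probability $1/2$.

\begin{theorem}\label{thm:lb}
There is a constant $\gamma>0$ such that every randomized algorithm has probability $O(n^{-r})$ of enumerating the $k$-frames, or the induced $k$-frames, of $H\sim H(n,r,1/2)$ within
\begin{enumerate}
\item $\gamma n^{r-2+1/k}/\log n$ rounds of CLIQUE or PC, or
\item $\gamma n^{1/k}/\log n$ rounds of EC.
\end{enumerate}
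\end{theorem}

In particular, these bounds apply to the expected running time of any algorithm with constant success probability. We first show that few edges support few frames.

\begin{lemma}\label{lem:count}
An $r$-uniform hypergraph on $[n]$ with at most $\delta n^r$ edges has at most $r^k\delta^{k/(k-1)}n^{k(r-k+2)}$ $k$-frames.
\end{lemma}

\begin{proof}
Write $x_{-i}$ for the tuple $x$ with its $i$th entry deleted. We claim that for every $k\ge2$ and every $f\colon[n]^{k-1}\to[0,1]$ with sum $m$,
\begin{equation}\label{eq:lw}
\sum_{x\in[n]^k}\prod_{i=1}^kf(x_{-i})\le m^{k/(k-1)}.
\end{equation}
For $k=2$ both sides equal $m^2$. For $k>2$, let $A_z$ be the part of the sum with $x_k=z$, and let $m_z$ be the sum of $f(\cdot,z)$. Keeping only the factor $i=k$ gives $A_z\le m$. Dropping that factor gives $A_z\le m_z^{(k-1)/(k-2)}$ by induction. Hence
\[
A_z=A_z^{1/(k-1)}A_z^{(k-2)/(k-1)}\le m^{1/(k-1)}m_z,
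\]
and summing over $z$ proves~\eqref{eq:lw}.

Now let $s=r-k+1$. For a tuple of $k-1$ distinct vertices, let $f$ be $n^{-s}$ times the number of edges containing them, and let $f=0$ on other tuples. Then $f\le1$ and $m\le r^{k-1}\delta n^{k-1}$. The number of frames is at most $n^{ks}$ times the left side of~\eqref{eq:lw}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The complete $r$-uniform hypergraph has
\[
T=\binom nk\binom{n-k}{r-k+1}^k=\Theta(n^{k(r-k+2)})
\]
induced frames, and each is present in $H$ with probability $2^{-k}$. By symmetry, each shares an edge with at most $k^2T/\binom nr$ of them, so the number present has variance $O(T^2/n^r)$. By Chebyshev's inequality, at least $2^{-k-1}T$ are present, except with probability $O(n^{-r})$.

Fix the algorithm's random bits and a small constant $\eps>0$, and put $b=\eps n^{r-1+1/k}$. The \emph{view} of a vertex consists of its ID, its edges, and the messages it receives. Its edges are described by at most $n^{r-1}$ bits. In one round it receives at most $n$ messages in CLIQUE or PC, and at most $(r-1)\binom{n-1}{r-1}\le n^{r-1}$ in EC. So if $\gamma$ is small and $n$ is large, there are at most $2^b$ possible views, over all vertices and all inputs.

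Each possible view determines an output list. If the frames in that list use more than $2b$ edges, the probability that $H$ contains them all is at most $2^{-2b}$. By the union bound, except with probability $2^{-b}$, no such list consists only of frames of $H$.

Outside the two exceptional events, suppose that the algorithm is correct. Then the list of each vertex uses at most $2b$ edges. Apply Lemma~\ref{lem:count} with $\delta=2\eps n^{-(k-1)/k}$. The $n$ lists together contain at most
\[
n\cdot r^k\,\frac{(2\eps)^{k/(k-1)}}{n}\,n^{k(r-k+2)}
\]
frames. For small $\eps$ this is less than $2^{-k-1}T$, so an induced frame is missing, a contradiction.
\end{proof}

\section{Triangle Enumeration in the PC and EC Models}\label{sec:pc}

We derive item~3 of Theorem~\ref{thm:main} from a statement about graphs.

\begin{theorem}\label{thm:labels}
Suppose each edge of an $n$-vertex graph has a label of at most $L\ge1$ bits, known to both its ends. There is a randomized CONGEST algorithm that always outputs every triangle exactly once, together with its three labels, and takes $O(\lceil L/\log n\rceil\,n^{1/3}\log^7n)$ rounds in expectation.
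\end{theorem}

\begin{corollary}\label{cor:pc}
In hypergraphs of rank at most $r$, triangles can be enumerated in $\widetilde O(n^{1/3}r\Delta_2)$ expected rounds of PC or EC. For constant $r$ this is $\widetilde O(n^{r-5/3})$.
\end{corollary}

\begin{proof}
As in~\cite{ARS}, label each edge $uv$ of the primal graph with the list of hyperedges containing $u$ and $v$, so that $L=O(r\Delta_2\log n)$. The three labels of a primal triangle determine all hypergraph triangles with those corners.
\end{proof}

\subsection{The Algorithm}

For a large constant $C$, set
\[
p=\lceil n^{1/3}\rceil,\qquad\lambda=C\lceil\log_2n\rceil,\qquad K=\lambda p^3,\qquad\Lambda=\lambda^4p.
\]
The algorithm runs in phases that delete edges, and a vertex halts when it has no edges left. Let $G$ be the graph at the start of a phase, with neighborhoods $N(v)$ and degrees $d(v)$. Call $v$ \dft{heavy} if $d(v)\ge\lambda p$, and \dft{light} otherwise. A phase has five stages.

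\begin{description}
\item[1. Colors.] Each vertex $v$ picks a uniformly random color $c(v)\in[p]$ and tells its neighbors its color and degree. Each vertex $x$ locally sets up $K$ \dft{collectors} $(x,1),\dots,(x,K)$. Each collector picks a uniformly random \dft{type} in $[p]^3$. Let $U(x,j)$ be the set of vertices whose color occurs in the type of $(x,j)$.

\item[2. Sampling.] Each heavy vertex $x$ launches $\Lambda d(x)$ independent \dft{requests}. A request picks each pair $(j,t)\in[K]\times[\lambda-1]$ with probability $1/(\lambda^2j)$. These probabilities sum to at most $1$, and the request is dropped with the remaining probability. It carries the type of $(x,j)$; write $U=U(x,j)$.

The request takes $t$ steps of a simple random walk, reaching a vertex $y$. It then takes a \dft{steered step} to a uniformly random $v\in N(y)\cap U$. There $v$ picks a uniformly random $w\in N(v)\cap U$. A \dft{reply} returns to the collector along the request's path. It contains $(v,w)$, their colors, the label of $vw$, and the number $|N(v)\cap U|$. A request is dropped if it visits a light vertex or has no valid choice.

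All requests take their $i$th random step together, and all take the steered step together at the end. At most $24\Lambda$ requests may cross an edge in one direction in one step, and any excess is dropped. Vertices remember the requests they forward, so the paths can be reused.

\item[3. Appointments.] A collector is \dft{complete} at $v$ if it has a reply from $v$ and has received $(v,w)$ for every $w\in N(v)\cap U$. It checks this against the number in the replies. If it is complete at both ends of an edge $uv$, where $u<v$, it \dft{volunteers} for $uv$ by notifying $u$ along the path of a request that returned $(u,v)$. The edge is \dft{done} if every color $a\in[p]$ occurs in the type of some volunteer. In that case $u$ tells $v$, and for each $a$ it appoints one such volunteer for $(uv,a)$.

\item[4. Output.] All replies are sent again. Each now says whether its edge is done, and lists the at most three colors for which the sender appointed this collector for that edge. A collector appointed for $(uv,a)$ now knows all edges from $u$ and $v$ to vertices of color $a$, and knows which of them are done. It outputs each triangle $uvw$ with $c(w)=a$ whose lexicographically first done edge is $uv$. The done edges are deleted.

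\item[5. Light vertices.] Each light vertex sends its remaining edges, with labels, to its remaining neighbors. For each remaining triangle with a light corner, take its smallest light corner. Both other corners now know the triangle, and the smaller of them outputs it. All edges at light vertices are deleted.
\end{description}

Whatever the random choices, Stages~4 and~5 output exactly the triangles that lose an edge in the phase, each once and with its labels. So the algorithm is always correct, and it remains to bound its running time.

\subsection{Analysis}

Let $Q(u,v)=1/d(u)$ if $u$ and $v$ are adjacent and both heavy, and $Q(u,v)=0$ otherwise. This is the simple random walk on $G$, killed at light vertices. The rows of $Q^t$ sum to at most $1$, and for $t\ge1$,
\begin{equation}\label{eq:rev}
d(u)Q^t(u,v)=d(v)Q^t(v,u),\qquad Q^t(u,v)\le\frac1{\lambda p}.
\end{equation}
Define
\[
g(v,x)=\sum_{t=2}^{\lambda}Q^t(v,x)\le1,\qquad\omega(uv)=\sum_x\min\{g(u,x),g(v,x)\}\le\lambda.
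\]
Call an edge $uv$ \dft{good} if $\omega(uv)\ge1/8$. These quantities appear only in the analysis. We show that many edges are good or have a light end, and then that good edges get done.

\begin{lemma}\label{lem:overlap}
If $G$ has $m\ge1$ edges, then at least $m/(8\lambda)$ of them are good or have a light end.
\end{lemma}

\begin{proof}
We may assume that at most $m/(4\lambda)$ edges have a light end. Let $X_0,\dots,X_\lambda$ be a simple random walk on $G$ with $\Pr[X_0=x]=d(x)/(2m)$. Let $A_t$ be the event that $X_0,\dots,X_t$ are all heavy. Each step crosses a uniformly random edge, so $\Pr[A_\lambda]\ge3/4$. By~\eqref{eq:rev}, for $t\ge1$,
\begin{equation}\label{eq:joint}
\Pr[A_t,\ X_0=x,\ X_t=u]=\frac{d(u)}{2m}\,Q^t(u,x).
\end{equation}

Put $Z_t=Q^t(X_t,X_0)$. Summing~\eqref{eq:joint} over the pairs with $Q^\lambda(u,x)<1/(4n)$ gives $\Pr[A_\lambda,\ Z_\lambda<1/(4n)]\le1/4$. So with probability at least $1/2$, the event $A_\lambda$ holds and $Z_\lambda\ge1/(4n)$. Since $Z_2\le1$ and $2^{\lambda-2}\ge4n$, there is then some $t\in\{2,\dots,\lambda-1\}$ with $Z_{t+1}\ge Z_t/2$.

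Take a union bound over $t$, and use~\eqref{eq:joint} followed by one more step from $u$ to $v$. With $(u,v)$ ranging over ordered pairs of adjacent vertices, we get
\begin{align*}
\frac12&\le\sum_{(u,v)}\sum_x\sum_{t=2}^{\lambda-1}\frac{Q^t(u,x)}{2m}\,\mathbf 1\bigl[Q^{t+1}(v,x)\ge\tfrac12Q^t(u,x)\bigr]\\
&\le\frac1m\sum_{(u,v)}\sum_x\sum_{t=2}^{\lambda-1}\min\{Q^t(u,x),Q^{t+1}(v,x)\}
\ \le\ \frac1m\sum_{(u,v)}\omega(uv).
\end{align*}
Thus $\omega$ has average at least $1/4$ over the edges. As $\omega\le\lambda$, at least a $1/(8\lambda)$ fraction of the edges have $\omega\ge1/8$.
\end{proof}

\begin{lemma}\label{lem:done}
With probability at least $1/2$, every good edge is done.
\end{lemma}

\begin{proof}
We analyze the phase without the cap of $24\Lambda$, and show along the way that the cap is not exceeded. Below we exclude $\lambda n^{O(1)}$ bad events, each of probability at most $e^{-\lambda/36}$. For large $C$ their total probability is at most $1/2$.

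\emph{Colors.} By Chernoff, every heavy vertex $y$ has between $d(y)/(2p)$ and $2d(y)/p$ neighbors of each color. Fix such a coloring. Then for every heavy $y$ and every type,
\begin{equation}\label{eq:bal}
\frac{d(y)}{2p}\le|N(y)\cap U|\le\frac{6d(y)}p.
\end{equation}

\emph{Load.} The expected number of requests that leave $y$ along a given edge in random step $i+1$ is at most
\[
\sum_x\Lambda d(x)\frac{Q^i(x,y)}{d(y)}=\Lambda\sum_xQ^i(y,x)\le\Lambda.
\]
Given the types, \eqref{eq:rev} and~\eqref{eq:bal} bound the expected number steered from $y$ to $v$ by
\[
2p\Lambda\sum_{x,j}\alpha_{x,j}\,\mathbf 1[v\in U(x,j)],\qquad\text{where}\quad\alpha_{x,j}=\sum_{t=1}^{\lambda-1}\frac{Q^t(y,x)}{\lambda^2j}.
\]
The weights $\alpha_{x,j}$ sum to at most $1$, and each is at most $1/(\lambda p)$. The indicators are independent, with mean at most $3/p$. By Chernoff the weighted sum is at most $6/p$, so the expected load is at most $12\Lambda$. Given the types, the requests are independent. So by Chernoff again, no load in any step exceeds $24\Lambda$.

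\emph{Completeness.} Say that a collector $(x,j)$ is \emph{near} $v$ if $j\le Kg(v,x)$. This depends only on $G$, and it forces $x$ and $v$ to be heavy. Suppose $(x,j)$ is near $v$, and let $v,w\in U(x,j)$ be adjacent. By~\eqref{eq:bal} and~\eqref{eq:rev}, a given request from $x$ returns $(v,w)$ to this collector with probability at least
\[
\frac1{\lambda^2j}\sum_{t=1}^{\lambda-1}\sum_yQ^t(x,y)\cdot\frac p6Q(y,v)\cdot\frac p{6d(v)}
=\frac{p^2g(v,x)}{36\lambda^2j\,d(x)}\ge\frac{p^2}{36\lambda^2K\,d(x)}=\frac{\lambda}{36\Lambda d(x)}.
\]
The probability that all $\Lambda d(x)$ requests fail to do so is at most $e^{-\lambda/36}$. So we may assume that every collector near a vertex $v\in U$ receives $(v,w)$ for all $w\in N(v)\cap U$.

\emph{Types.} Let $uv$ be good. The number of collectors near both $u$ and $v$ is
\[
\sum_x\bigl\lfloor K\min\{g(u,x),g(v,x)\}\bigr\rfloor\ge\frac K8-n\ge\frac{\lambda p^3}{16}.
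\]
For each color $a$, one of them has type $(c(u),c(v),a)$, except with probability $e^{-\lambda/16}$. That collector is complete at $u$ and at $v$, so it volunteers. Hence $uv$ is done.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
By Lemmas~\ref{lem:overlap} and~\ref{lem:done}, a phase deletes in expectation at least a $1/(16\lambda)$ fraction of the edges. The probability that an edge remains after $i$ phases is therefore at most $n^2e^{-i/(16\lambda)}$, and the expected number of phases is $O(\lambda^2)$.

In an \emph{exchange}, each vertex sends each neighbor one possibly empty string, holding at most one label and $O(\log n)$ further bits. Stages~2--4 traverse the request paths four times, each time in $\lambda$ steps of $24\Lambda$ exchanges. Stage~5 takes $\lambda p$ exchanges, and everything else takes $O(1)$. So a phase is a fixed schedule of $O(\lambda^5p)$ exchanges, and the expected total is $O(n^{1/3}\log^7n)$.

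The vertices need not know $L$. Each marks the end of its strings, and starts the next exchange once it has heard from all its neighbors. By induction, the first $i$ exchanges are over after $O(i\lceil L/\log n\rceil)$ rounds.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion and Future Work}

The CLIQUE bounds for triangles and simplices come from a single count of frames. The PC algorithm needs only that walks from the two ends of an edge often overlap, and it never has to find the regions in which they do. We have not tried to reduce its logarithmic factors.

For $r\ge3$, the gap in the EC model between $\Omega(n^{1/3}/\log n)$ and $\widetilde O(n^{r-5/3})$ remains as it was in~\cite{ARS}, where it is asked whether $\widetilde O(n^{1/3})$ rounds suffice. Our algorithm sends each message through just one of the hyperedges that two neighbors share. This suggests the following question.

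\begin{question}
Can sampling along walks weighted by the number of shared hyperedges enumerate triangles in $\widetilde O(n^{1/3})$ rounds of EC for constant rank?
\end{question}

\end{document}
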